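# SHARP GROWTH EXPONENTS FOR SOME STATE-CONSTRAINED, CONTROL-AFFINE BOUNDARY CONTROL PROBLEMS OF SEMILINEAR ELLIPTIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider semilinear elliptic boundary control problems with control bounds and state constraints in smooth domains of dimension $n\ge2$. The control enters the boundary condition additively, and the objective linearly with a smooth coefficient. We determine how fast the objective can grow at a switching control that satisfies a constraint qualification. Under pointwise state constraints, growth of order $\gamma$ in $L^p$ requires $\gamma\ge 3p/2$, and this value is attained. The sharp bound becomes $2p$ for interior constraints, and also for smooth data with constraints on the whole boundary. For general set constraints every $\gamma>p$ is possible, but $\gamma=p$ is not. The main tool is a sharp lower bound for the measure of intermediate level sets of boundary values of subsolutions.

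**Key words.** Boundary control, semilinear elliptic equations, state constraints, first order sufficient conditions, bang-bang controls, growth exponents

**AMS subject classifications.** 49K20, 49K30, 35J25

## 1. Introduction

Sufficient optimality conditions usually yield a lower bound for the growth of the objective near a reference control. This growth has two sources: the curvature of the Lagrange function, and the first order terms due to active constraints. First order sufficient conditions in Banach spaces go back to Maurer and Zowe [17].

Casas, Tröltzsch and Unger [8] combine both sources for state-constrained elliptic boundary control and obtain quadratic growth in $L^2$. They first use a set $\Gamma_\tau$ of strongly active control constraints. In their Theorem 5.2 the state constraints contribute at first order too, which gives linear growth in $L^1$ on part of the feasible set. They consider this second device to be of limited value, since that part is hard to describe. This raises the question of how much growth state constraints can supply at all. We study it for problems that are affine in the control, where there is no curvature with respect to the control.

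Second order conditions with pointwise state constraints were later sharpened by Casas, de los Reyes and Tröltzsch [6]; see [5], [7] for recent parabolic results. For control-affine problems without state constraints we refer to Casas [4] and to Casas, D. Wachsmuth and G. Wachsmuth [9], [10]. The last two papers derive quadratic growth in $L^1$ from a second order condition and the assumption $|\Gamma\setminus\Gamma_\tau|\le C\tau$. The closest negative result we know is [10, Theorem 2.1], extended by Domínguez Corella and G. Wachsmuth [12]: there is no growth at a control that is not bang-bang. It is also folklore that a Lipschitz switching function which changes sign gives at best quadratic growth in $L^1$. That argument fails for state constraints reaching the boundary, because the multipliers are then measures and need not be unique.

We work in smooth domains, at a control that switches and satisfies the regularity condition used in [8]. For pointwise state constraints, we show that the best possible exponent in $L^1$ is $3/2$, in every dimension. The best possible growth in $L^2$ is cubic. The lower bound assumes nothing about the geometry of the switching set or the contact set. It also yields $|\Gamma\setminus\Gamma_\tau|\ge c\tau^2$ for every multiplier.

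The example attaining $3/2$ has discontinuous control bounds, as permitted in [8]. With smooth data and constraints on the whole boundary, the best exponent returns to $2$. With general set constraints it can be arbitrarily close to $1$, but never equal to $1$.

By duality, the bound $3/2$ comes from a fact about subsolutions: their boundary values need a set of measure $ch^2$ to pass from $0$ to $h$. This is a boundary version of De Giorgi's intermediate value lemma. Cozzi and Sanz-Perela [11] prove such a lemma in fractional Sobolev spaces. However, an $H^{1/2}$ bound cannot give a power of $h$, since a transition layer of width $\varepsilon$ costs only about $h^2|\log\varepsilon|$. A related square root law in the plane is the Remez inequality for potentials [13]. Our proof applies the one-sided translation method of Savaré [20] to thin tubes selected by a stopping rule.

## 2. The optimal control problem

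The problem is to *minimize*

$$F_0(y,u)=\int_\Omega f(x,y)\,dx+\int_\Gamma\big(g(x,y)+e(x)u\big)\,dS \tag{2.1}$$

subject to the *state equation*

$$-\Delta y+y=0\ \text{ in }\Omega,\qquad \partial_\nu y=b(x,y)+u\ \text{ on }\Gamma, \tag{2.2}$$

and the *constraints*

$$E(y)\in K,\qquad u\in\mathcal U^{ad}=\{u\in L^\infty(\Gamma): u_a\le u\le u_b\}. \tag{2.3}$$

Here $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with $C^\infty$ boundary $\Gamma$. States are weak solutions in $H^1(\Omega)\cap C(\overline\Omega)$. The following assumptions hold throughout.

**(A1)** The functions $f,g,b$ are measurable in $x$ and of class $C^2$ in $y$. Their first and second $y$-derivatives are bounded, uniformly in $x$, for bounded $y$. Moreover, $f(\cdot,0)$ and $g(\cdot,0)$ are integrable, $b(\cdot,0)\in L^\infty(\Gamma)$, $b_y\le0$, and $e\in C^2(\overline\Omega)$.

**(A2)** We have $u_a,u_b\in L^\infty(\Gamma)$ and $\operatorname{ess\,inf}(u_b-u_a)>0$. The map $E$ is of class $C^1$ from $C(\overline\Omega)$ into a Banach space $Z$, and $K\subset Z$ is closed and convex.

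Our main case is that of *pointwise constraints*, possibly with finitely many equalities:

**(PC)** $Z=\mathbb R^m\times C(A)$, $E(y)=(F_1(y),\dots,F_m(y),y|_A)$, and $E(y)\in K$ means
$$F_1(y)=\dots=F_m(y)=0,\qquad y_a\le y\le y_b\ \text{ on }A.$$
Here $m\ge0$, $A\subset\overline\Omega$ is compact, and $y_a<y_b$ are continuous on $\overline\Omega$. Each $F_i$ has the form (2.1), with $e=0$ and integrands as in (A1).

Admissible states are uniformly bounded, so one-sided constraints are included.

Fix a feasible pair $(\bar y,\bar u)$ and $1\le p<\infty$. We speak of *growth of order $\gamma$ in $L^p$* if there are $\delta,\varrho>0$ such that

$$F_0(y,u)\ge F_0(\bar y,\bar u)+\delta\|u-\bar u\|_{L^p(\Gamma)}^\gamma \tag{2.4}$$

for all feasible pairs with $\|u-\bar u\|_{L^\infty(\Gamma)}<\varrho$. The conclusion in [8] is the case $p=\gamma=2$.

Let $O_a$ and $O_b$ be the largest open subsets of $\Gamma$ on which $\bar u=u_a$ a.e. and $\bar u=u_b$ a.e., respectively. They are disjoint. The *switching set* is
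$$\Sigma=\Gamma\setminus(O_a\cup O_b).$$
If $\Gamma$ is connected, then $\Sigma\neq\emptyset$ unless $\bar u=u_a$ or $\bar u=u_b$.

We write $|D|$ for surface measure and put $\|y\|_1=\|y\|_{L^1(\Omega)}+\|y\|_{L^1(\Gamma)}$. The letters $c,C$ denote generic positive constants. A *patch* at $x_0\in\Gamma$ is a sufficiently small open ball centred at $x_0$ in a chart of $\Gamma$.

## 3. The state equation, level sets of subsolutions

We use standard properties of (2.2); see [3], [14], [23]. The control-to-state map $G$ is of class $C^1$ from $L^\infty(\Gamma)$ into $H^1(\Omega)\cap C(\overline\Omega)$, and it is bounded on $\mathcal U^{ad}$. For $0\le\beta\in L^\infty(\Gamma)$, let $z=S_\beta v$ solve
$$-\Delta z+z=0\ \text{ in }\Omega,\qquad \partial_\nu z+\beta z=v\ \text{ on }\Gamma.$$
The operator $S_\beta$ is symmetric on $L^2(\Gamma)$, and compact from $L^q(\Gamma)$ into $C(\overline\Omega)$ for $q>n-1$. The maximum principle and Hopf's lemma give $|S_\beta v|\le S_0|v|$, and $S_\beta v>0$ on $\overline\Omega$ if $0\le v\not\equiv0$.

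Fix a constant $\beta_0\ge1$ bounding $|b_y|$ on an interval that contains the values of all admissible states. Put $S=S_{\beta_0}$. For $u\in\mathcal U^{ad}$ and $y=G(u)$, the mean value theorem gives

$$y-\bar y=S_\beta(u-\bar u)\quad\text{for some } 0\le\beta\le\beta_0. \tag{3.1}$$

By Green's formula,
$$\int_\Gamma e(u-\bar u)=\int_\Omega(e-\Delta e)(y-\bar y)+\int_\Gamma(\partial_\nu e+\beta e)(y-\bar y).$$
Hence

$$|F_0(y,u)-F_0(\bar y,\bar u)|\le C\|y-\bar y\|_1. \tag{3.2}$$

**LEMMA 3.1.** *Let $v\in L^\infty(\Gamma)$ and $0\le\beta\le\beta_0$. The following hold with constants independent of $v$ and $\beta$.*

(i) *If $Sv\le0$, then $S_\beta v\le0$.*

(ii) *$\|S_\beta v\|_1\le C\|Sv\|_1$ and $\|S_\beta v\|_{C(\overline\Omega)}\le C\|Sv\|_{C(\Gamma)}$.*

(iii) *If $v=0$ outside a fixed patch $\Gamma'$, and $N\subset\mathbb R^n$ is a fixed open neighbourhood of $\overline{\Gamma'}$, then $|S_\beta v|\le C\|Sv\|_1$ on $\overline\Omega\setminus N$.*

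*Proof.* We have $S_\beta v=Sv+S_\beta((\beta_0-\beta)Sv)$, which gives (i). For $w\ge0$ we have $\|S_0w\|_1=\int_\Gamma w(1+S_01)$. Together with the maximum principle, this gives (ii). Away from $\overline{\Gamma'}$, the function $|S_\beta v|$ is a subsolution of the homogeneous Neumann problem. The local $L^1$–$L^\infty$ estimate and (ii) therefore give (iii). □

The next theorem is the central estimate of the paper.

**THEOREM 3.2.** *Let $\Gamma'$ be a patch and $a,M>0$. There are $c,h_0>0$ with the following property. Suppose that $W\in H^1(\Omega)\cap C(\overline\Omega)$ satisfies*

$$0\le W\le M,\qquad \int_\Omega\nabla W\cdot\nabla\eta\le M\|\eta\|_1\quad\text{for all } 0\le\eta\in H^1(\Omega). \tag{3.3}$$

*If $0<h<h_0$, $|\Gamma'\cap\{W=0\}|\ge a$ and $|\Gamma'\cap\{W\ge h\}|\ge a$, then*
$$|\Gamma'\cap\{0<W<h\}|\ge c\,h^2.$$

The proof is in Appendix 7.1. The function (5.3) below shows that the exponent $2$ cannot be lowered.

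## 4. Regularity condition and variation theorem

Let $\mathcal C(\bar u)$ and $K(E(\bar y))$ be the cones generated by $\mathcal U^{ad}-\bar u$ and $K-E(\bar y)$. As in [8], we use the condition of Zowe and Kurcyusz [24]:

$$\textbf{(R)}\qquad E'(\bar y)G'(\bar u)\,\mathcal C(\bar u)-K(E(\bar y))=Z.$$

It follows, for instance, from a linearized Slater condition. Under (R), Robinson's stability theorem ([19], [1, Section 2.3]) provides $\varrho_0,C>0$ with the following property. For every $u\in\mathcal U^{ad}$ with $\|u-\bar u\|_{L^\infty(\Gamma)}\le\varrho_0$, there is a feasible control $\hat u$ such that

$$\|\hat u-u\|_{L^\infty(\Gamma)}\le C\operatorname{dist}\big(E(G(u)),K\big). \tag{4.1}$$

Let $\Gamma'$ be a patch at a point of $\Sigma$. For small $\kappa>0$, the sets $\{\bar u+\kappa\le u_b\}$ and $\{\bar u-\kappa\ge u_a\}$ cover $\Gamma'$, and both have positive measure in it. Thus there is a measurable $\sigma:\Gamma'\to\{-1,1\}$, not a.e. constant, with

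$$\bar u+\kappa\sigma\chi_D\in\mathcal U^{ad}\quad\text{for all measurable }D\subset\Gamma'. \tag{4.2}$$

We look for sets $D$ on which this variation hardly changes the state.

**THEOREM 4.1.** *Let $\Gamma'$ be a patch, and let $\sigma:\Gamma'\to\{-1,1\}$ be measurable and not a.e. constant. Fix $0<\alpha<1$, $\varepsilon>0$, and one of the properties below. For every sufficiently small $t>0$ there is $D_t\subset\Gamma'$ with $|D_t|=t$ such that $v_t=\sigma\chi_{D_t}$ has that property, with $C$ independent of $t$:*

(i) *$Sv_t\le0$ on $\overline\Omega$ and $\|Sv_t\|_1\le Ct^{3/2}$;*

(ii) *$\|Sv_t\|_1\le Ct^{1+\alpha}$;*

(iii) *$\|Sv_t\|_{C(\Gamma)}\le\varepsilon t$.*

The proof is in Appendix 7.2. Only part (i) needs Theorem 3.2.

## 5. Growth under pointwise state constraints

**THEOREM 5.1.** *Assume* (PC), (R) *and $\Sigma\ne\emptyset$, and let $\varrho>0$. There are $c,C>0$ and, for all small $t>0$, feasible pairs $(y_t,u_t)$ such that $\|u_t-\bar u\|_{L^\infty(\Gamma)}<\varrho$ and*

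$$c\,t^{1/p}\le\|u_t-\bar u\|_{L^p(\Gamma)}\le C\,t^{1/p},\qquad |F_0(y_t,u_t)-F_0(\bar y,\bar u)|\le C\,t^{3/2}. \tag{5.1}$$

*Consequently, growth of order $\gamma$ in $L^p$ requires $\gamma\ge3p/2$.*

*Proof.* Take $x_0\in\Sigma$, and suppose first that $\bar y(x_0)>y_a(x_0)$. Choose an open neighbourhood $N$ of $x_0$ with $\inf_{N\cap\overline\Omega}(\bar y-y_a)>0$, and a patch $\Gamma'$ at $x_0$ with closure in $N$. Fix $\kappa<\min\{\varrho/2,\varrho_0\}$ and $\sigma$ as in (4.2). Take $v_t$ from Theorem 4.1(i), and put $u=\bar u+\kappa v_t$ and $y=G(u)$.

By (3.1) and Lemma 3.1,
$$y\le\bar y,\qquad \|y-\bar y\|_1\le Ct^{3/2},\qquad |y-\bar y|\le Ct^{3/2}\ \text{ outside }N.$$
Also $y\to\bar y$ uniformly as $t\to0$, since $v_t\to0$ in every $L^q(\Gamma)$, $q<\infty$. Hence, for small $t$, both pointwise constraints hold on $A\cap N$. The remaining constraints, including the equalities, are violated by at most $Ct^{3/2}$. Therefore

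$$\operatorname{dist}(E(y),K)\le Ct^{3/2}. \tag{5.2}$$

By (4.1) there is a feasible $u_t$ with $\|u_t-u\|_{L^\infty(\Gamma)}\le Ct^{3/2}$. Its state satisfies $\|y_t-\bar y\|_1\le Ct^{3/2}$. Now (5.1) follows from $\|u-\bar u\|_{L^p(\Gamma)}=\kappa t^{1/p}$ and (3.2).

In the remaining case we have $\bar y(x_0)<y_b(x_0)$. We apply Theorem 4.1(i) to $-\sigma$, which gives $S(\sigma\chi_{D_t})\ge0$, and exchange the roles of the two state bounds. □

The exponent is attained in every dimension. Let $\Omega$ be the unit ball and $\Gamma^\pm=\Gamma\cap\{\pm x_n>0\}$. Take
$$[u_a,u_b]=[0,1]\ \text{ on }\Gamma^-,\qquad [u_a,u_b]=[-1,0]\ \text{ on }\Gamma^+.$$

**THEOREM 5.2.** *With these data, let $b$ satisfy* (A1) *and $b(\cdot,0)=0$. Consider*
$$\min\ F_0=-\int_\Omega y-\int_\Gamma y\qquad\text{subject to (2.2)},\quad u\in\mathcal U^{ad},\quad y\le0\ \text{ on }\overline\Omega.$$
*The pair $(\bar y,\bar u)=(0,0)$ satisfies the hypotheses of Theorem 5.1, and all feasible pairs satisfy*
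$$F_0(y,u)\ge c\|u\|_{L^1(\Gamma)}^{3/2}\ge c\|u\|_{L^p(\Gamma)}^{3p/2}.$$

*Proof.* The set $\Sigma$ is the equator. Condition (R) holds because $G'(0)u_a<0$ on $\overline\Omega$.

We use the classical square root singularity of mixed boundary value problems [21]. Put $r=|(x_1,\dots,x_{n-1})|$ and
$$\zeta=-i\log(r+ix_n)=\theta+i\log(1/|x|),$$
where $\theta$ is the latitude. Let $\psi\ge0$ be a smooth cutoff that is even in $x_n$, equals $1$ near the equator, and is supported in $\{r>1/2\}$. With $\arg\zeta\in[0,\pi]$, define

$$w=\psi\,r^{1-n/2}\operatorname{Re}\zeta^{1/2}+(x_n)_+^3. \tag{5.3}$$

Then $w=0$ on $\Gamma^-$ and $w\ge c\sqrt{x_n}$ on $\Gamma^+$.

The function $\operatorname{Re}\zeta^{1/2}$ is harmonic in $(r,x_n)$, and the factor $r^{1-n/2}$ removes the first order term of the Laplacian in these variables. Thus $\Delta w$ is bounded. Further, $\partial_\nu\operatorname{Re}\zeta^{1/2}$ equals $0$ on $\Gamma^+$ and $-\frac12|\theta|^{-1/2}$ on $\Gamma^-$. Thus $\partial_\nu w$ is integrable and bounded above. Since $|\nabla w|\le C\operatorname{dist}(\cdot,\Sigma)^{-1/2}$, we have $w\in H^1(\Omega)$, and Green's formula has no contribution from the equator.

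Let $(y,u)$ be feasible, so that $y=-|y|$. Testing (2.2) with $w$ gives
$$\int_{\Gamma^+}|u|w=\int_\Omega(w-\Delta w)|y|+\int_\Gamma\partial_\nu w\,|y|+\int_\Gamma b(\cdot,y)w\le C\|y\|_1=C\,F_0(y,u).$$
Testing with $1$ and using $b(\cdot,y)\ge0$ gives $\int_\Gamma u\le0$. Hence
$$t:=\int_{\Gamma^+}|u|\ge\tfrac12\|u\|_{L^1(\Gamma)}.$$
Because $|u|\le1$, at least half of the mass $t$ lies in $\{x_n\ge ct\}$. Therefore $\int_{\Gamma^+}|u|w\ge ct^{3/2}$. The last inequality of the theorem also follows from $|u|\le1$. □

**REMARK 5.3.** This growth is a first order effect. It persists in an $L^\infty$-neighbourhood for $e=0$ and any $f,g$ satisfying (A1) with $f_y(\cdot,0),g_y(\cdot,0)\le-1$, whatever the second derivatives of $f,g,b$ may be.

The variations of Theorem 5.1 also limit the size of the strongly active set. Call $\bar z^*\in Z^*$ a *Lagrange multiplier* if
$$\langle\bar z^*,k-E(\bar y)\rangle\le0\quad\forall k\in K,\qquad \int_\Gamma \ell\,(u-\bar u)\ge0\quad\forall u\in\mathcal U^{ad}.$$
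Here $\ell\in L^1(\Gamma)$ represents the derivative at $\bar u$ of $F_0(G(u),u)+\langle\bar z^*,E(G(u))\rangle$. It is the sum of $e$ and the adjoint state. As in [8], put $\Gamma_\tau=\{|\ell|\ge\tau\}$.

**COROLLARY 5.4.** *Under the hypotheses of Theorem 5.1, for every Lagrange multiplier there is $c>0$ such that $|\Gamma\setminus\Gamma_\tau|\ge c\tau^2$ for all small $\tau>0$.*

*Proof.* Take $v_t$ as in the proof of Theorem 5.1, and put $z=\kappa G'(\bar u)v_t$. Then $z=\kappa S_\beta v_t$ with $\beta=-b_y(\cdot,\bar y)$. The arguments for (3.2) and (5.2) give
$$|F_0'(\bar y,\bar u)(z,\kappa v_t)|+\operatorname{dist}\big(E(\bar y)+E'(\bar y)z,K\big)\le Ct^{3/2}.$$
The multiplier conditions now imply $\int_{D_t}|\ell|=\int_\Gamma\ell v_t\le C_0t^{3/2}$. Thus $|\ell|<2C_0\sqrt t$ on at least half of $D_t$. Choose $t=(\tau/(2C_0))^2$. □

## 6. Other classes of data and constraints

Under (PC), a *contact point* is a point of $A$ at which $\bar y=y_a$ or $\bar y=y_b$. Growth better than quadratic in $L^1$ requires every switching point to be a contact point. For smooth data and constraints on all of $\Gamma$, a bang-bang control that switches cannot meet this requirement.

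**THEOREM 6.1.** *Assume* (PC), (R), *$\Sigma\neq\emptyset$, and one of the following:*

(a) *Some point of $\Sigma$ is not a contact point. This holds if $A\subset\Omega$.*

(b) *$\Gamma\subset A$, $y_a,y_b\in C^2(\overline\Omega)$, and $u_a,u_b,b$ are continuous.*

*Then growth of order $\gamma$ in $L^p$ requires $\gamma\ge2p$. In both cases $2p$ is attained.*

*Proof.* In case (a), choose $N$ around that point so that $\bar y$ stays a positive distance from both bounds on $A\cap N$. The proof of Theorem 5.1 then needs no sign for $Sv_t$. Using Theorem 4.1(ii), we get (5.1) with $t^{1+\alpha}$ in place of $t^{3/2}$. Let $\alpha\uparrow1$.

In case (b), suppose first that $\bar u$ is bang-bang, that is, $\bar u\in\{u_a,u_b\}$ a.e. Then (a) holds by Lemma 7.3 below.

If $\bar u$ is not bang-bang, we follow [10, Theorem 2.1]. For small $\kappa$, we have $u_a+\kappa\le\bar u\le u_b-\kappa$ on a set $D$ of positive measure. Choose $v_k\rightharpoonup^*0$ with $|v_k|=\kappa\chi_D$. Then $G(\bar u+v_k)\to\bar y$ uniformly, so the corrections (4.1) tend to zero. By (3.2), (2.4) fails for every $\gamma$.

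For attainment, take the unit ball, $f=g=b=0$, $e=x_n$, $u_b=-u_a=1$, and inactive state constraints. At $\bar u=-\operatorname{sign}x_n$, the increment of the objective is
$$\int_\Gamma|x_n||u-\bar u|\ge c\|u-\bar u\|_{L^1(\Gamma)}^2\ge c'\|u-\bar u\|_{L^p(\Gamma)}^{2p}.\qquad\square$$

We finally drop (PC).

**THEOREM 6.2.** *Assume* (R) *and $\Sigma\ne\emptyset$. Then growth of order $\gamma$ in $L^p$ requires $\gamma>p$. For every $\gamma>p$ there is such a problem, with one linear inequality as its state constraint, that has growth of order $\gamma$.*

*Proof.* Fix $\Gamma',\kappa,\sigma$ as in (4.2), with $\kappa<\min\{\varrho/2,\varrho_0\}$, and use Theorem 4.1(iii). Lemma 3.1(ii) gives
$$\|G(\bar u+\kappa v_t)-\bar y\|_{C(\overline\Omega)}\le C\varepsilon t.$$
Since $E$ is locally Lipschitz, (4.1) gives a feasible $u_t$ within $L^\infty$-distance $C\varepsilon t$ of $\bar u+\kappa v_t$. For small $\varepsilon$ and $t$, (2.4) and (3.2) imply
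$$\delta(\kappa/2)^\gamma t^{\gamma/p}\le C\varepsilon t,$$
with $C$ independent of $\varepsilon$. This is impossible if $\gamma\le p$.

For the examples, keep the domain and control bounds of Theorem 5.2. Take $b=0$, $\bar u=0$ and $F_0=-\int_\Omega y=-\int_\Gamma u$. For $0<\alpha<1$, let $w_\alpha$ be (5.3) with $\zeta^\alpha$ in place of $\zeta^{1/2}$, and put
$$\omega(x',x_n)=w_\alpha(x',-x_n)-w_\alpha(x',x_n).$$
As before, $\Delta\omega$ is bounded and $\partial_\nu\omega$ is integrable. Since $1-\cos\pi\alpha>0$, we have $\omega u\ge c|x_n|^\alpha|u|$ on $\Gamma$ for $u\in\mathcal U^{ad}$. Fix $\lambda>0$ with $\lambda\max|\omega|<1$ and impose
$$E(y):=\int_\Omega\big(1+\lambda(\omega-\Delta\omega)\big)y+\lambda\int_\Gamma\partial_\nu\omega\;y\le0.$$
For states, $E(y)=\int_\Gamma(1+\lambda\omega)u$. Thus $u_a$ is a Slater point, and feasible pairs satisfy
$$F_0\ge\lambda\int_\Gamma\omega u\ge c\|u\|_{L^1(\Gamma)}^{1+\alpha}\ge c\|u\|_{L^p(\Gamma)}^{p(1+\alpha)}.$$
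It remains to choose $\alpha$ with $p(1+\alpha)\le\gamma$. □

**REMARK 6.3.** The problem linearized at $(\bar y,\bar u)$ again satisfies (A1), (A2) and (R). Hence, under the hypotheses of Theorem 6.2, the Maurer–Zowe condition $F_0'(\bar y,\bar u)(z,v)\ge c\|v\|_{L^1(\Gamma)}$ never holds on the whole linearized cone. We have not determined the sharp exponents for Lipschitz boundaries, which [8] allows.

## 7. Appendix

### 7.1. Proof of the level set theorem

Write $x=(x_1,\xi,x_n)$ with $\xi\in\mathbb R^{n-2}$, and let $H=\{x_n=0\}$. For $n=2$, $\mathbb R^0$ is a point of measure one. Let $\mathbf a$ be a symmetric, uniformly elliptic, Lipschitz matrix field on the ball $B_{10}$, and put
$$\mathcal A(V,\eta)=\int\mathbf a\nabla V\cdot\nabla\eta.$$
In this subsection, a *subsolution* is a bounded continuous $H^1$ function with $\mathcal A(V,\eta)\le0$ for all $0\le\eta\in H_0^1$. The constants in the next two lemmas depend only on $n$ and the bounds for $\mathbf a$.

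We use the Caccioppoli and Harnack inequalities and the local maximum principle [14, Chapter 8]. We also use the following Poincaré and trace inequality. If $B_r$ is centred on $H$ and the trace of $d\in H^1(B_r)$ vanishes on a fixed fraction of $B_r\cap H$, then

$$r^{-2}\int_{B_r}d^2+r^{-1}\int_{B_r\cap H}d^2\le C\int_{B_r}|\nabla d|^2. \tag{7.1}$$

The first lemma is Moser's logarithmic argument [18].

**LEMMA 7.1.** *There is $\theta_0\in(0,1)$ with the following property. If $x\in H$ and a subsolution $V\ge0$ in $B_{2r}(x)$ vanishes on at least half of $B_r(x)\cap H$, then*
$$\sup_{B_r(x)}V\le(1-\theta_0)\sup_{B_{2r}(x)}V.$$

*Proof.* For $M>\sup V$, the function $d=\log\frac M{M-V}$ is a nonnegative subsolution. Testing the inequality for $V$ with $\psi^2/(M-V)$, where $\psi$ is a cutoff, gives $\int_{B_{3r/2}(x)}|\nabla d|^2\le Cr^{n-2}$. By (7.1) and the local maximum principle, $d\le C$ on $B_r(x)$. Hence $V\le(1-e^{-C})M$ there. □

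**LEMMA 7.2.** *Let $x^0\in H$, $0<100\varepsilon\le r\le1$ and $B_{5r}(x^0)\subset B_{10}$. Let $p_j=(s_j,\xi_j,0)$ be points of $B_r(x^0)$ with $|\xi_i-\xi_j|\ge20\varepsilon$ for $i\ne j$. Define the tubes*
$$T_j=\{(x_1,\xi,0): x_1\le s_j-4\varepsilon,\ |\xi-\xi_j|\le\varepsilon\},\qquad T=\bigcup_jT_j.$$
*If $Y\ge0$ is a subsolution in $B_{5r}(x^0)$ that vanishes on $T\cap B_{5r}(x^0)$, then*
$$\sum_j\varepsilon^{n-2}\sup_{B_{2\varepsilon}(p_j)}Y^2\le C\,\varepsilon\,r^{n-3}\sup_{B_{5r}(x^0)}Y^2.$$

*Proof.* By scaling, assume $x^0=0$, $r=1$ and $Y\le1$. Then $\|Y\|_{H^1(B_4)}\le C$. Let $X$ be the closed subspace of $H_0^1(B_4)$ of functions whose trace vanishes a.e. on $T$. Let $\tilde Y$ minimize the energy $\mathcal A$ on $B_4$ over $Y+X$. Then
$$\|\tilde Y\|_{H^1(B_4)}\le C,\qquad \mathcal A(\tilde Y,\eta)=0\quad\forall\eta\in X.$$
Testing with $(Y-\tilde Y)_+\in X$ gives $\tilde Y\ge Y\ge0$.

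Take $\psi\in C_0^\infty(B_3)$ with $\psi=1$ on $B_2$, and put $U=\psi\tilde Y\in X$. For $\eta\in X$ we have $\mathcal A(U,\eta)=\int\Phi\eta$, where
$$\Phi=-\mathbf a\nabla\tilde Y\cdot\nabla\psi-\operatorname{div}(\tilde Y\mathbf a\nabla\psi),\qquad\|\Phi\|_{L^2}\le C.$$
The translate $U^\varepsilon(x)=U(x-5\varepsilon e_1)$ vanishes on $T+5\varepsilon e_1$, which contains $T$. Hence $d=U^\varepsilon-U$ belongs to $X$, and $\|d\|_{L^2}\le C\varepsilon$. Since $\mathbf a$ is Lipschitz, we obtain as in [20]

$$\mathcal A(d,d)=\mathcal A(U^\varepsilon,U^\varepsilon)-\mathcal A(U,U)-2\int\Phi d\le C\varepsilon. \tag{7.2}$$

The disc $q_j=B_\varepsilon(p_j)\cap H$ lies in $T_j+5\varepsilon e_1$. Thus $d=-\tilde Y$ on $q_j$, while $d=0$ on $T_j$. Moreover, $B_{4\varepsilon}(p_j)$ does not meet $T$, so $\tilde Y$ is a nonnegative solution there. Harnack's inequality and (7.1) give
$$\varepsilon^{n-2}\sup_{B_{2\varepsilon}(p_j)}\tilde Y^2\le\frac C\varepsilon\int_{q_j}d^2\le C\int_{B_{6\varepsilon}(p_j)}|\nabla d|^2.$$
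The balls $B_{6\varepsilon}(p_j)$ are disjoint. Summing and using (7.2) proves the lemma. □

*Proof of Theorem 3.2.* All constants below are independent of $W$ and $h$.

*Step 1: Flattening.* In boundary normal coordinates, the Dirichlet form has a smooth coefficient matrix with $\mathbf a_{in}=0$ for $i<n$. Reflect $\mathbf a$ and $W$ evenly across $H$. Then $\mathbf a$ is Lipschitz, and
$$\mathcal A(W,\eta)\le C\Big(\int\eta+\int_H\eta\Big)\quad\text{for }0\le\eta\in H^1_0.$$
For large $k$, the function $V=W+e^{k|x_n|}-1$ is therefore a nonnegative subsolution with the same trace as $W$.

After dilating, and dividing $V$ and $h$ by a constant, we may assume that $0\le V\le1$ on $B_{10}$ and that $\Gamma'$ corresponds to $B_1\cap H$. There are $r_0<1$ and $a_1>0$ such that $\{V=0\}$ and $\{V\ge h\}$ both have measure at least $2a_1$ in $B_{r_0}\cap H$.

*Step 2: Zeros with linear growth.* The measure $\mu=\operatorname{div}(\mathbf a\nabla V)\ge0$ satisfies $\mu(B_9)\le C$. By Vitali's covering lemma, all $x\in B_1\cap H$ outside a set of measure $C/\Lambda$ satisfy
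$$\mu(B_s(x))\le\Lambda s^{n-1}\quad\text{for }0<s\le8.$$
Fix $\Lambda$ with $C/\Lambda\le a_1$. Let $P_0$ be the set of zeros of $V$ in $B_{r_0}\cap H$ that have this property. Then $|P_0|\ge a_1$.

For $x\in P_0$ and $r\le4$, let $V_r\ge V$ be the solution in $B_{2r}(x)$ with boundary values $V$. The Green function of this ball satisfies $\mathcal G(x,z)\le C\int_{|x-z|}^{4r}s^{1-n}ds$; see [16]. By the Riesz representation,
$$V_r(x)=V_r(x)-V(x)=\int_{B_{2r}(x)}\mathcal G(x,z)\,d\mu(z)\le C\Lambda r.$$
Harnack's inequality for $V_r$ yields a constant $L$ such that

$$V(z)\le L|z-x|\qquad\text{for }x\in P_0,\ z\in B_{10}. \tag{7.3}$$

*Step 3: Parallel segments.* Put $P_1=\{V\ge h\}\cap B_{r_0}\cap H$. Since
$$\int_H|P_0\cap(P_1-z)|\,dz=|P_0||P_1|,$$
there is $0\ne z\in H$ with $|P_0\cap(P_1-z)|\ge c$. Rotate within $H$ so that $z=|z|e_1$. By Fubini's theorem there is $s_0$ such that
$$\Xi=\{\xi:(s_0,\xi,0)\in P_0\cap(P_1-z)\}$$
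has $(n-2)$-dimensional measure at least $c$.

Put $\varepsilon=\vartheta h^2$, where $\vartheta\in(0,1]$ will be fixed in Step 5. A maximal $20\varepsilon$-separated subset $\{\xi_1,\dots,\xi_J\}$ of $\Xi$ satisfies

$$J\varepsilon^{n-2}\ge c_1. \tag{7.4}$$

Let $s_j$ be the least $s\ge s_0$ for which
$$\max_{|\xi-\xi_j|\le\varepsilon}V(s,\xi,0)\ge h/2,$$
and put $p_j=(s_j,\xi_j,0)$. We have $s_j\le s_0+|z|$, so $p_j\in B_{r_0}$. By (7.3), $h/2\le L(s_j-s_0+\varepsilon)$. Thus, for small $h$,
$$h/(4L)\le s_j-s_0<2.$$
The subsolution $Y=(V-h/2)_+$ vanishes on each $T_j\cap\{x_1\ge s_0\}$.

*Step 4: Summation over the lengths.* For $R\in\{1,\frac12,\frac14,\dots\}$, let $I_R=\{j:R\le s_j-s_0<2R\}$ and $r=R/6$. If $I_R\ne\emptyset$, then $R>h/(8L)$, so $r\ge100\varepsilon$ for small $h$.

The points $p_j$, $j\in I_R$, lie in a strip of width $R$ in $B_1\cap H$. They can be covered by at most $CR^{2-n}$ balls $B_r(p_i)$ with $i\in I_R$. Each $B_{5r}(p_i)$ lies in $\{x_1>s_0\}$, and $Y\le3LR$ on it by (7.3). Lemma 7.2 gives
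$$\sum_{j\in I_R}\varepsilon^{n-2}\sup_{B_{2\varepsilon}(p_j)}Y^2\le CR^{2-n}\,\varepsilon R^{n-3}R^2=C\varepsilon R.$$
Summing over $R$, we get

$$\sum_{j=1}^J\varepsilon^{n-2}\sup_{B_{2\varepsilon}(p_j)}Y^2\le C_1\varepsilon. \tag{7.5}$$

The constants $c_1$ and $C_1$ do not depend on $\vartheta$.

*Step 5: Conclusion.* By (7.4) and (7.5), at least half of the indices satisfy
$$\sup_{B_{2\varepsilon}(p_j)}Y^2\le2C_1\vartheta h^2/c_1.$$
Fix $\vartheta$ so that the right side is at most $(\theta_0h/2)^2$. For these indices,
$$\sup_{B_{2\varepsilon}(p_j)}V\le(1+\theta_0)\frac h2<h,\qquad \sup_{B_\varepsilon(p_j)}V\ge\frac h2.$$
Since $(1-\theta_0)(1+\theta_0)<1$, Lemma 7.1 shows that $V>0$ on more than half of $q_j=B_\varepsilon(p_j)\cap H$. These discs are disjoint, and they lie in $B_1$ for small $h$. Hence
$$|B_1\cap H\cap\{0<V<h\}|\ge cJ\varepsilon^{n-1}\ge c\,c_1\vartheta h^2.\qquad\square$$

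### 7.2. Proof of the variation theorem

Consider the convex, weakly compact subset of $L^2(\Gamma)$
$$\mathcal V=\{v: 0\le\sigma v\le1\text{ on }\Gamma',\ v=0\text{ elsewhere}\}.$$
On $\mathcal V$, the norm $\|v\|_{L^1}=\int\sigma v$ is linear.

Let $v\in\mathcal V$ and $\|v\|_{L^1}=t$. Divide $\{\sigma=1\}$ and $\{\sigma=-1\}$ into pieces of diameter less than $1/k$. In each piece $P$ choose a subset of measure $\int_P|v|$, and let $D^k$ be the union of these subsets. Then $|D^k|=t$ and $\sigma\chi_{D^k}\rightharpoonup^*v$. By compactness, $S(\sigma\chi_{D^k})\to Sv$ uniformly. It therefore suffices to find $v\in\mathcal V$ of norm $t$ that satisfies the required inequalities strictly.

*Proof of (i).* For small $s>0$, the minimax theorem [22] and the symmetry of $S$ give

$$\max_{v\in\mathcal V,\ Sv\le0}\ \int_\Gamma(1+s\sigma)v=\inf_{0\le\lambda\in L^\infty(\Gamma)}\int_{\Gamma'}\big(s+\sigma(1-S\lambda)\big)_+. \tag{7.6}$$

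Here we used that $Sv\le0$ on $\Gamma$ implies $Sv\le0$ on $\overline\Omega$. We claim that this value is at least $c_0s^3$.

Fix $\lambda\ge0$, put $\phi=1-S\lambda\le1$, and let $I$ be the integral on the right of (7.6). For $0\le\eta\in H^1(\Omega)$,
$$\int_\Omega(\nabla\phi\cdot\nabla\eta+\phi\eta)+\beta_0\int_\Gamma\phi\eta\le\beta_0\|\eta\|_1.$$
Put $W=(\phi+s/2)_+$. Test with $\eta\min\{kW,1\}$ for smooth $\eta\ge0$, and let $k\to\infty$. This shows that $W$ satisfies (3.3) with $M=2\beta_0$, independently of $\lambda$.

Let $2a$ be the smaller of the two numbers $|\{\sigma=\pm1\}|$. If $I\ge as/2$, the claim holds. Otherwise $\sigma\phi\le-s/2$ outside a subset of $\Gamma'$ of measure less than $a$. Then $\{W=0\}$ and $\{W\ge s\}$ both have measure at least $a$ in $\Gamma'$. By Theorem 3.2,
$$|\Gamma'\cap\{|\phi|<s/2\}|\ge cs^2.$$
The integrand of $I$ exceeds $s/2$ on this set, which proves the claim.

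Let $v$ be a maximizer in (7.6). Testing the equation for $Sv$ with $1$ gives
$$0\le\|Sv\|_1\le-\int_\Gamma v\le s\|v\|_{L^1}-c_0s^3.$$
Hence $\|v\|_{L^1}\ge c_0s^2$ and $\|Sv\|_1\le s\|v\|_{L^1}$. Choose $s$ with $c_0s^2=t$, and scale $v$ down to norm $t$. Then $Sv\le0$ and $\|Sv\|_1\le Ct^{3/2}$.

To obtain strict negativity, let $D^-=\{\sigma=-1\}$ and replace $v$ by
$$(1-\sqrt t)\,v-t^{3/2}\chi_{D^-}/|D^-|.$$
This element of $\mathcal V$ still has norm $t$. Its image under $S$ is negative on $\overline\Omega$ and has $\|\cdot\|_1$-norm $O(t^{3/2})$.

*Proof of (ii).* We work in the chart, where $dS=j(x)\,dx$. Since $\sigma$ is not constant, there are a unit vector $d$ and $\eta\in C_0^\infty(\Gamma')$ with $\int\sigma\,\partial_d\eta\,dx\ne0$. Taking difference quotients shows that, for small $h$, the set
$$\{x\in\Gamma'\cap(\Gamma'-hd):\sigma(x+hd)=-\sigma(x)\}$$
has measure at least $ch$. Let $P$ be a subset of at least half its measure on which $\sigma$ is constant. Put
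$$v=(\inf j)\,j^{-1}\sigma\,(\chi_P+\chi_{P+hd})\in\mathcal V.$$
Then $\|v\|_{L^1}\ge c'h$, and
$$\Big|\int_\Gamma v\phi\Big|\le Ch^\alpha\|v\|_{L^1}\|\phi\|_{C^\alpha(\Gamma)}\quad\text{for all }\phi\in C^\alpha(\Gamma).$$
Solutions of the Robin problem with bounded data in $\Omega$ and on $\Gamma$ lie in $W^{1,q}(\Omega)$ for all finite $q$, hence in $C^\alpha(\overline\Omega)$. Duality therefore gives $\|Sv\|_1\le Ch^\alpha\|v\|_{L^1}$. Take $h=t/c'$ and scale $v$ down to norm $t$.

*Proof of (iii).* By the minimax theorem,
$$\max_{v\in\mathcal V}\big(\varepsilon\|v\|_{L^1}-\|Sv\|_{C(\Gamma)}\big)=\inf_{\lambda\in L^\infty(\Gamma),\ \|\lambda\|_{L^1}\le1}\int_{\Gamma'}(\varepsilon-\sigma S\lambda)_+.$$
If this value is positive, scaling a maximizer proves (iii).

Suppose it is zero. Take a minimizing sequence $\lambda_k$, and let $z_k$ be $S\lambda_k$ truncated at $\pm\varepsilon$. Then $z_k\to\varepsilon\sigma$ in $L^1(\Gamma')$. Testing the equation for $S\lambda_k$ with $z_k$ gives the standard estimate $\|z_k\|_{H^1(\Omega)}^2\le\varepsilon$. Hence $\sigma\in H^{1/2}(\Gamma')$. But an integer-valued $H^{1/2}$ function on a ball is constant [2], a contradiction. □

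### 7.3. Switching points for smooth data

**LEMMA 7.3.** *Assume* (PC) *and condition* (b) *of Theorem 6.1. If $\bar u$ is bang-bang and $\Sigma\ne\emptyset$, then some point of $\Sigma$ is not a contact point.*

*Proof.* Suppose the contrary. By symmetry, assume that $\Sigma'=\Sigma\cap\{\bar y=y_b\}$ is nonempty. This compact set has positive distance from $\Sigma\setminus\Sigma'$.

Let $Y\ge0$ be harmonic with boundary values $y_b-\bar y$. Then $Y+\bar y$ has a bounded Laplacian and boundary values $y_b$, so it belongs to $C^1(\overline\Omega)$. Thus $\partial_\nu Y=\Phi-\bar u$ with a continuous function $\Phi$. We reflect as in Appendix 7.1 and apply Harnack's inequality with bounded data [14, Theorems 8.17 and 8.18]. This gives

$$Y(z)\le C|z-x|\qquad\text{for }x\in\Sigma',\ z\in\Omega. \tag{7.7}$$

The Poisson kernel $\mathcal P(z,\xi)$ is smooth up to the boundary for $z\ne\xi$, and it is comparable to $\operatorname{dist}(z,\Gamma)|z-\xi|^{-n}$; see [15]. For $x\in\Sigma'$ put
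$$Q(x)=-\int_\Gamma\partial_{\nu(x)}\mathcal P(x,\xi)\,Y(\xi)\,dS(\xi).$$
By Fatou's lemma and (7.7), $Q$ is finite and lower semicontinuous on $\Sigma'$. In particular, $\int_\Gamma Y(\xi)|x-\xi|^{-n}dS<\infty$. Dominated convergence then gives, as $r\downarrow0$,
$$r^{-1}Y(x+rz)\to-Q(x)\,z\cdot\nu(x)\quad\text{if }z\cdot\nu(x)<0,\qquad r^{-n}\int_{\Gamma\cap B_r(x)}Y\to0.$$

For $\eta\in C_0^\infty(\mathbb R^n)$, put $\eta_r=\eta((\cdot-x)/r)$. Green's formula reads
$$\int_\Gamma(\Phi-\bar u)\eta_r=-\int_\Omega Y\Delta\eta_r+\int_\Gamma Y\partial_\nu\eta_r.$$
Multiply by $r^{1-n}$ and pass to the limit, using (7.7). With $\tilde u=\Phi+Q$, we obtain

$$r^{1-n}\int_\Gamma\bar u\,\eta_r\to\tilde u(x)\int_{\nu(x)^\perp}\eta\qquad\text{for all }x\in\Sigma'. \tag{7.8}$$

This has two consequences. First, $\tilde u=\bar u$ at the Lebesgue points of $\bar u$ in $\Sigma'$. Second, $\tilde u(x)=u_a(x)$ if $x\in\Sigma'$ lies on the boundary of a small geodesic ball contained in $O_a$. For the second, choose $\eta$ supported near a tangent vector pointing into that ball.

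Now let $B$ be a small geodesic ball centred at a point of $\Sigma'$. Its centre is not in $O_b$, so $\bar u=u_a$ on a subset of $B$ of positive measure. If $B$ contains a point of $O_a$, then a nearest point of $\Sigma$ to it lies in $\Sigma'$, and $\tilde u=u_a$ there by the second consequence. Otherwise that subset lies in $\Sigma'$ up to a null set, and the first consequence applies.

Thus $\{\tilde u=u_a\}$ is dense in $\Sigma'$. Lower semicontinuity gives $\tilde u\le u_a$ on $\Sigma'$. The same density argument, with $O_a$ and $O_b$ exchanged, gives a point of $\Sigma'$ at which $\tilde u=u_b>u_a$. This is a contradiction. □
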